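# Optimal Rates for Private Sampling Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a differentially private mechanism can release the entire sampling distribution of an estimator. For the studentized mean, Chadha, Duchi and Kuditipudi obtain uniform error $\tilde O(\varepsilon^{-1/2}n^{-3/4})$, against $1/n$ for the non-private bootstrap. We determine the worst-case error, up to constants, over all estimators of a smooth real parameter that have a bounded studentizer and error tails $O(t^{-p})$, under either of two non-private accuracy conditions. When a low-sensitivity non-private estimate has error $1/n$, the optimal rate for fixed $\varepsilon$ is $n^{-1}+n^{-3(p+1)/(2p+4)}$. Pure privacy therefore matches the bootstrap throughout this class exactly when $p\ge1$. Without a tail condition, we construct an estimator for which the exponent $3/4$ cannot be improved.

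## 1 Introduction

Calibrating confidence sets at every level at once requires the whole sampling distribution of an estimator. The bootstrap supplies this distribution, and for studentized statistics its error is typically $1/n$, both at one threshold and uniformly over thresholds.

Under differential privacy [7], the known guarantees for these two tasks differ. Chadha, Duchi and Kuditipudi [4] estimate one coverage probability of the studentized mean with error $O(1/(\varepsilon n))$, but the whole distribution function only with error $\tilde O(\varepsilon^{-1/2}n^{-3/4})$. Without studentization their rate is $\tilde O(\varepsilon^{-1/2}n^{-1/2})$. Their method treats the estimator as a black box, and they note that it extends beyond the mean.

In this work, we find how far guarantees of this generality can be improved. The answer depends on the tails of the estimator. For a smooth parameter, a sampling distribution that can be estimated accurately without privacy must be nearly smooth. If its tails are $O(t^{-p})$, it then has about $\rho^{-1/(p+1)}$ degrees of freedom at resolution $\rho$. We show that, in the worst case, a private mechanism pays for all of them.

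The two uniform rates of [4] turn out to be the limits of our minimax rate as $p\downarrow0$. Our lower bounds use estimators constructed for the purpose, and they do not apply to the sample mean itself.

### 1.1 Preliminaries

Let $\mathcal P$ be a collection of distributions on $\mathcal X$ and let $\theta$ be a real functional. From $X_{1:n}\overset{iid}\sim P$ we compute possibly randomized statistics $\hat\theta_n$ and $\hat\sigma_n$. The *root* and its cumulative distribution function (CDF) are

$$R_n:=\frac{\sqrt n(\hat\theta_n-\theta(P))}{\hat\sigma_n},\qquad J_n(t,P):=\mathbb P(R_n\le t).\tag{1}$$

**Definition 1.1.** A mechanism $M$ is $(\varepsilon,\delta)$ *private* if $\mathbb P(M(X)\in O)\le e^\varepsilon\mathbb P(M(X')\in O)+\delta$ for all events $O$ and all neighboring samples $X,X'$, meaning samples that differ in one entry. It is $\varepsilon$ *private* if $\delta=0$.

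**Definition 1.2.** An estimate $\hat J$ *has error* $r$ if $\mathbb P(\|\hat J-J_n(\cdot,P)\|_\infty\le r)\ge0.95$ for every $P\in\mathcal P$.

Fix $p>0$ and a constant $B$, and put $k=\lfloor p\rfloor+2$.

**Assumption 1** (smooth parameter). Through each $P\in\mathcal P$ there is a path of distributions $dQ_s=e^{\ell_s}dP$, $s\in\mathbb R$, with $Q_0=P$. For each $x$, the map $s\mapsto\ell_s(x)$ is $C^k$, with derivatives of orders $1,\dots,k$ bounded by $B$. For $|s|\le1/B$ we have $\theta(Q_s)=\theta(P)+s$.

We write $\mathcal P^+$ for the set of all these $Q_s$ with $|s|\le1/B$. The mean on $[0,1]$, with variance bounded below, satisfies the assumption. Take $dQ_s/dP=1+\chi(s)(x-\theta(P))/\mathrm{Var}(P)$, where $\chi$ is smooth, compactly supported, small, and equal to $s$ near zero.

**Assumption 2** (tails). We have $0<\hat\sigma_n\le B$, and $\mathbb P(|R_n|>t)\le B(t^{-p}+1/n)$ for all $t>0$ and $P\in\mathcal P$.

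We use two alternative conditions on non-private accuracy. Let $\hat Q_b$ be the empirical distribution of $b$ draws from $Q$, so that $J_n(\cdot,\hat Q_b)$ is the exact *little bootstrap* [13].

**(A) Accurate little bootstraps.** For all $Q\in\mathcal P^+$, $t\in\mathbb R$ and $b\le n$,
$$\mathbb P\big(|J_n(t,\hat Q_b)-J_n(t,Q)|>L/\sqrt b\big)\le1/4.$$

**(S) A stable estimate.** There is a function $H_X(t)$ with $\|H_X-H_{X'}\|_\infty\le L/n$ for neighboring samples such that, for all $Q\in\mathcal P^+$,
$$\mathbb P\big(\|H_X-J_n(\cdot,Q)\|_\infty>L/\sqrt n\big)\le0.01.$$

Unstudentized statistics typically have $L\asymp1$, and asymptotically pivotal ones have $L\asymp n^{-1/2}$. For the bounded sample mean, $H$ can be the normal approximation with the sample variance truncated from below. For Student's statistic it can be the similarly truncated empirical one-term Edgeworth expansion, provided the population expansion has remainder $O(1/n)$ uniformly on $\mathcal P^+$ (see [10]).

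**Conventions.** Let $B_0=B_0(p)\ge1$ be sufficiently large. We assume
$$B\ge B_0,\qquad B_0n^{-1/2}\le L\le B,\qquad n^{-1/2}\le\varepsilon\le1,\qquad n\ge n_0(p,B).$$
Constants $c,C>0$ depend only on $p$ and $B$, and may change between occurrences.

### 1.2 Related work

The closest work is [4], whose results are stated informally. The same authors' later paper [5] finds a single quantile through private medians of little bootstraps, under a condition like (A), and leaves higher-order accuracy open. Wang et al. [20], Dette and Graw [6] and Shoham et al. [17] develop consistent private resampling methods, while Pandey et al. [15] privatize one resampling quantile. We know of no earlier minimax rates for the private uniform estimation of $J_n$. Beran [1] studied optimal estimation of sampling distributions without privacy.

Our smoothing step is a finite-sample relative of Hájek's convolution theorem [9], whose qualitative link to bootstrap convergence is due to Beran [2]. Averaging over a Gaussian prior is a classical way to prove that theorem [18, Chapter 8]. Here we need derivative bounds that hold at polynomial accuracy, allow studentization, and decay with the tails.

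The privacy tools are standard. We use the exponential mechanism [14], the median mechanism [16], packing [11], and fingerprinting [3] in the form presented in [12].

## 2 Main Results

We first explain one way in which the rates of [4] arise. Suppose that for all $t$ and $b\le n$,

$$\big|\mathbb EJ_n(t,\hat Q_b)-J_n(t,Q)\big|\le\frac Lb+\frac L{\sqrt n},\qquad \mathbb E\big\|J_n(\cdot,\hat Q_b)-J_n(\cdot,Q)\big\|_\infty^2\le\frac{L^2}b.\tag{2}$$

Algorithm 2 of [4] averages $s$ little bootstraps and adds Laplace noise. Its error at one threshold is then $O_P(Ls/n+L/\sqrt n+1/(s\varepsilon))$, and the best $s$ gives $\sqrt{L/(n\varepsilon)}$. At $L\asymp1$ and $L\asymp n^{-1/2}$, these are the rates in their Theorems 2 and 4.

The optimal rates under our two conditions are

$$\rho_S(p):=\frac L{\sqrt n}+\Big(\frac L{n\varepsilon}\Big)^{\frac{p+1}{p+2}},\qquad \rho_A(p):=\Big(\frac{L^2}{n\varepsilon}\Big)^{\frac{p+1}{2p+3}}.$$

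### 2.1 Upper bounds for estimating CDFs

We have assumed no smoothness of $\hat\theta_n$ or of $J_n$. Approximate smoothness of $J_n$ follows from non-private accuracy.

**Proposition 1.** *Let Assumptions 1 and 2 hold, together with (A) or (S), and let $L/\sqrt n\le\rho\le1$. For each $P\in\mathcal P$ there is a $C^{k+1}$ CDF $G$ with $\|G-J_n(\cdot,P)\|_\infty\le C\rho$ and*

$$\sum_{i\in\mathbb Z:\,|i|\ge t}a_i\le C\big((1+t)^{-p}+\rho\big)\ \text{ for all }t\ge0,\qquad a_i:=\max_{1\le j\le k+1}\ \sup_{[i,i+1]}|G^{(j)}|.\tag{3}$$

**Proposition 2.** *The CDFs satisfying (3) have a sup-norm $C\rho$-cover $\mathcal F$, consisting of continuous CDFs, with $\log|\mathcal F|\le C\rho^{-1/(p+1)}$.*

Algorithm 1 selects privately from this cover. Its grid $\mathcal T$ is equally spaced on $[-N,N]$, where $N=\lceil\rho^{-1/p}\rceil$, with mesh between $\rho/2$ and $\rho$. We make no claim of computational efficiency.

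> **Algorithm 1: Private selection of a smooth CDF**
>
> **Input:** data $X_{1:n}$, cover $\mathcal F$, grid $\mathcal T$, integer $\lambda$, tolerance $\Delta$
>
> **Output:** estimate of $J_n(\cdot,P)$
>
> 1. Under (S), set $q(t,y)=(n/L)(H_X(t)-y)$. Under (A), form $8\lambda$ disjoint blocks of size $\lfloor n/(8\lambda)\rfloor$ and set $q(t,y)=\#\{\text{blocks whose little bootstrap at }t\text{ exceeds }y\}-4\lambda$.
> 2. Set $v^\pm(F,t)=\pm q(t,F(t)\pm3\Delta)$.
> 3. **Return** $F\in\mathcal F$ with probability proportional to $\exp\big(-\tfrac\varepsilon2\max_{t\in\mathcal T,\pm}v^\pm(F,t)\big)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. With suitable inputs, Algorithm 1 is $\varepsilon$ private, and it has error $C\rho_S(p)$ under (S) and $C\rho_A(p)$ under (A).*

### 2.2 Lower bounds for estimating CDFs

Both bounds are sharp, even when the parameter is a bounded mean.

**Theorem 2.** *Let $\theta$ be the mean, let $\mathcal P$ be the distributions on $[0,1]$ with variance at least $1/24$, and let $\hat\sigma_n=1$.*

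1. *There is an estimator satisfying Assumptions 1 and 2, (A), (S) and (2) for which no $\varepsilon$ private mechanism has error $c\rho_S(p)$.*
2. *There is an estimator satisfying Assumptions 1 and 2 and (A) for which no $\varepsilon$ private mechanism has error $c\rho_A(p)$.*

These estimators are randomized, depend on $(n,\varepsilon,L,p)$, and may take values outside $[0,1]$. They need no studentizer because they standardize their own variance. Their accuracy properties hold for every distribution on $[0,1]$.

Relaxing to approximate privacy has the same effect as making the tails lighter.

**Theorem 3.** *Let $n^{-B}\le\delta\le1/n$. Under the same assumptions, the bounds of Theorems 1 and 2 hold for $(\varepsilon,\delta)$ private mechanisms with rates $\rho_S(2p+1)$ and $\rho_A(2p+1)$, where the upper bounds carry an extra factor $\log^{3/2}n$.*

For fixed $\varepsilon$ and $L\asymp n^{-1/2}$, the non-private error is $1/n$. The worst-case private errors are:

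| Condition | Pure privacy | Approximate privacy, up to logarithms |
|---|---|---|
| (S) | $n^{-1}+n^{-3(p+1)/(2p+4)}$ | $n^{-1}$ |
| (A) | $n^{-(2p+2)/(2p+3)}$ | $n^{-(4p+4)/(4p+5)}$ |

Under (S), adding Laplace noise to $H_X(t)$ gives error $O_P(1/n)$ at any single $t$. For $p<1$, uniform estimation is therefore polynomially harder than pointwise estimation, and pure privacy is polynomially costlier than approximate privacy. Under (A) alone, even $n^{-3/4}$ is unattainable with pure privacy when $p<1/2$.

Finally, the exponents of [4] cannot be improved if we drop either the tail condition or the affine form (1). A *monotone root* is a possibly randomized function of $(X_{1:n},\theta)$ that is continuous and strictly decreasing in $\theta$. Such roots still invert to confidence intervals, and $J_n$ is defined for them as before. The next bound holds at one fixed distribution, so it also rules out better $O_P$ guarantees.

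**Theorem 4.** *Fix $\varepsilon\in(0,1]$. Let $L_n=1$, or let $L_n$ be a sufficiently large constant multiple of $n^{-1/2}$. For the mean on $[0,1]$ there exist*

*(a) monotone roots converging in distribution to $N(0,1)$, for which we put $\omega_n=1$;*

*(b) roots $\sqrt n(\hat\theta_n-\theta(P))$ converging to a law that does not depend on $P$, for which we put $\omega_n=1/\log n$,*

*with the following properties. For large $n$, they satisfy (A), (S) and (2) with $L=L_n$ at every distribution on $[0,1]$. For every sequence of $\varepsilon$ private mechanisms $\hat J_n$, there is a single $P$ such that*

$$\mathbb P\Big(\|\hat J_n-J_n(\cdot,P)\|_\infty\ge c\,\omega_n\sqrt{L_n/(n\varepsilon)}\Big)\to1,$$

*where $c>0$ is an absolute constant.*

### 2.3 From CDFs to confidence sets

A table of critical values $\hat c:(0,1)\to\mathbb R$ defines the one-sided sets $\{\theta:R_n\le\hat c(\alpha)\}$. On an independent sample, such a set has coverage $J_n(\hat c(\alpha),P)$. Call $\sup_\alpha|J_n(\hat c(\alpha),P)-\alpha|$ the *calibration error* of the table.

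**Corollary 1.** *Theorems 1–4 also hold for the calibration error of a privately released table.*

*Proof.* Our mechanisms return continuous CDFs, so their quantile functions have calibration error at most $\|\hat J-J_n\|_\infty$. Conversely, suppose $\hat c$ has calibration error at most $r$. Put $\hat J(t)=\sup\{\alpha:\hat c(\alpha)\le t\}$, with $\sup\emptyset=0$. If $\hat c(\alpha)\le t$, then $J_n(t,P)\ge\alpha-r$. If $\alpha>\hat J(t)$, then $J_n(t,P)\le\alpha+r$. Hence $\|\hat J-J_n\|_\infty\le r$. ∎

These lower bounds concern all levels at once. They do not limit the accuracy of a single private interval.

## A Proofs of the upper bounds

We use three published results.

- **Exponential mechanism [14].** Suppose each score changes by at most one between neighboring samples. Selecting an option with probability proportional to $\exp(\varepsilon\cdot\text{score}/2)$ is $\varepsilon$ private.
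- **Composition [8].** An adaptive sequence of $K$ mechanisms, each $\varepsilon'$ private, is $\big(\varepsilon'\sqrt{2K\log(1/\delta)}+K\varepsilon'(e^{\varepsilon'}-1),\delta\big)$ private.
- **Kolmogorov–Tikhomirov [19, Theorem 2.7.1].** Let $a\ge\rho$. The functions on $[0,1]$ whose derivatives of orders $0,\dots,k+1$ are bounded by $a$ have a sup-norm $\rho$-cover of log-cardinality at most $C_k(a/\rho)^{1/(k+1)}$.

Both appendices use the following notation. Put $p'=p$ for pure privacy and $p'=2p+1$ for approximate privacy. Let $r=(L/(n\varepsilon))^{(p'+1)/(p'+2)}$ in case (S) and $r=\rho_A(p')$ in case (A). Set $d=r^{-1/(p'+1)}$. Then

$$r=\frac{Ld}{n\varepsilon}\ \text{ in case (S)},\qquad r=L\sqrt{\frac d{n\varepsilon}}\ \text{ in case (A)},\qquad n^c\le d\le n^{1-c}\varepsilon.\tag{4}$$

The inequalities hold because $d$ equals $(n\varepsilon/L)^{1/(p'+2)}$ or $(n\varepsilon/L^2)^{1/(2p'+3)}$, and $1/B\le1/L\le\sqrt n\le n\varepsilon$. Note that $r^{-1/(p+1)}$ equals $d$ for pure privacy and $d^2$ for approximate privacy.

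### A.1 Proof of Proposition 1

*Stability along the path.* The score has mean zero, so $\mathrm{KL}(Q_s\|Q_{s'})\le B(s-s')^2/2$. By Pinsker's inequality, $Q_s^n$ and $Q_{s'}^n$ are within $1/4$ in total variation when $|s-s'|\le1/(2\sqrt{Bn})$.

Either (A) or (S) supplies an estimate that is $\rho$-accurate at each $t$, with probability at least $3/4$, throughout $\mathcal P^+$. For two such nearby points in $[-1/B,1/B]$, the two accuracy events must intersect. Thus $\|J_n(\cdot,Q_s)-J_n(\cdot,Q_{s'})\|_\infty\le2\rho$. Chaining gives

$$\|J_n(\cdot,Q_s)-J_n(\cdot,P)\|_\infty\le C\rho(1+\sqrt n|s|),\qquad |s|\le1/B.\tag{5}$$

*Averaging.* Draw $U\sim N(0,1/(2B))$, and then draw the sample from $Q_{U/\sqrt n}$. Put $A=\sqrt n(\hat\theta_n-\theta(P))$ and $S=\hat\sigma_n$. Let $G$ be the CDF of $Y=(A-U)/S$.

Given $U=u$ with $|u|\le\sqrt n/B$, the CDF of $Y$ is $J_n(\cdot,Q_{u/\sqrt n})$. The remaining values of $U$ have probability at most $B/(2n)\le C\rho$. By (5), $\|G-J_n(\cdot,P)\|_\infty\le C\rho$.

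*The posterior.* Given the sample and the randomness of the estimators, $U$ has density
$$\pi(u)\propto\exp\Big(-Bu^2+\sum_i\ell_{u/\sqrt n}(X_i)\Big).$$
For every sample, $(\log\pi)''\in[-3B,-B]$ and $|(\log\pi)^{(j)}|\le B$ for $3\le j\le k$. If $u_0$ is the mode, then
$$ce^{-3B(u-u_0)^2/2}\le\pi(u)\le Ce^{-B(u-u_0)^2/2},\qquad |(\log\pi)'(u)|\le3B|u-u_0|.$$
It follows that $|\pi^{(j)}(u)|\le C(1+|u-u_0|)^j\pi(u)\le Ce^{-|u-u_0|}$ for $0\le j\le k$.

Put $M=(A-u_0)/S$. The conditional density of $Y$ at $t$ is $S\pi(A-St)$. Since $S\le B$, we may differentiate under the expectation to get
$$|G^{(j)}(t)|\le C\psi(t)\quad(1\le j\le k+1),\qquad \psi(t):=\tfrac12\mathbb E\big[Se^{-S|t-M|}\big].$$
We also have $\psi(t)\le e^B\psi(t')$ when $|t-t'|\le1$. Hence $a_i\le C\int_i^{i+1}\psi$.

*Tails.* Let $V=|M|+1/S$. We have $Y=M-(U-u_0)/S$, and each of the events $U-u_0\ge1$ and $U-u_0\le-1$ has posterior probability at least $c$. On one of them $|Y|\ge V$. Therefore
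$$\mathbb P(V>t)\le C\,\mathbb P(|Y|>t)\le C(t^{-p}+\rho).$$
The function $\psi$ is the density of $M+\Lambda/S$, where $\Lambda$ is an independent standard Laplace variable. Since $|M+\Lambda/S|\le V(1+|\Lambda|)$, conditioning on $\Lambda$ gives $\int_{|x|>t}\psi\le C(t^{-p}+\rho)$. Together with $\int\psi=1$, this proves (3). ∎

### A.2 Proof of Proposition 2

Let $D=\rho^{-1/(p+1)}$ and $\gamma=1/(k+1)$, so that $(p+1)\gamma<1$. By (3), $G$ has mass at most $C\rho$ outside $[-N,N]$. For each $l\ge0$ with $2^l\le N+1$, define
$$I_l=\{i\in\mathbb Z:2^l\le|i|+1<2^{l+1}\},\qquad x_l=(D/2^l)^{p+1}.$$
These sets cover all $|i|\le N$. Each consists of at most two runs of consecutive integers, and $|I_l|\le2^{l+1}$.

Put $z_i=\lfloor G(i)/\rho\rfloor$ and $n_i=\lfloor a_i/\rho\rfloor$. We describe $G$ by $z_0$ and, for each $i\in\bigcup_l I_l$, by:

1. the nonnegative integers $z_{i+1}-z_i$ and $n_i$;
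2. if $n_i\ge1$, a $\rho$-approximation to $G-G(i)$ on $[i,i+1]$, taken from the Kolmogorov–Tikhomirov cover with $a=2n_i\rho$.

If $n_i=0$, then $G$ varies by at most $\rho$ on $[i,i+1]$. Two CDFs with the same description are therefore within $C\rho$ of each other. We keep one CDF per description and count the descriptions.

Since $2^{-lp}\ge3^{-p}\rho$, inequality (3) gives $\sum_{I_l}a_i\le C2^{-lp}$. Both $\sum_{I_l}n_i$ and $\sum_{I_l}(z_{i+1}-z_i)$ are thus at most $2+C2^{-lp}/\rho\le C2^lx_l$.

There are $\binom{u+v}u$ vectors of $u$ nonnegative integers with sum at most $v$. So item 1 contributes at most $C2^l\min(1,x_l)(1+|\log x_l|)$ to the logarithm of the count. Given item 1, item 2 contributes at most
$$C\sum_{I_l}n_i^\gamma\le C2^l\min(x_l,x_l^\gamma),$$
by $n_i^\gamma\le n_i$ and Hölder's inequality.

The total contribution of $I_l$ is at most
$$\begin{cases}CD\,(2^l/D)^{1-(p+1)\gamma}&\text{if }2^l\le D,\\ CD\,(D/2^l)^p\big(1+\log(2^l/D)\big)&\text{if }2^l>D.\end{cases}$$
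These terms sum to at most $CD$. Finally, $z_0$ contributes $\log(1+1/\rho)\le CD$. ∎

### A.3 Proof of Theorem 1

Let $\rho$ be the claimed rate, so that $\max(r,L/\sqrt n)\le\rho\le1$. Write $J=J_n(\cdot,P)$. By Propositions 1 and 2, some $F^\circ\in\mathcal F$ is within $C\rho$ of $J$.

The CDF $G$ is $C$-Lipschitz. Hence $J$ increases by at most $C\rho$ between consecutive grid points and beyond either end of the grid. By monotonicity, every CDF $F$ satisfies

$$\|F-J\|_\infty\le\max_{t\in\mathcal T}|F(t)-J(t)|+C\rho.\tag{6}$$

Suppose $4\log(100|\mathcal T|)\le\lambda\le n/8$. We claim that with probability at least $0.99$, for all $t\in\mathcal T$ and all $y$,
$$y<J(t)-\eta\ \Rightarrow\ q(t,y)\ge\lambda,\qquad y>J(t)+\eta\ \Rightarrow\ q(t,y)\le-\lambda.$$

Under (S), this is immediate with $\eta=L/\sqrt n+L\lambda/n$. Under (A), take $\eta=4L\sqrt{\lambda/n}$. Each block is $\eta$-accurate at $t$ with probability at least $3/4$. By Hoeffding's inequality, at least $5\lambda$ blocks are accurate, except with probability $e^{-\lambda/4}$. A union bound over $\mathcal T$ proves the claim.

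Let $\Delta$ be the larger of $\eta$ and our bound $C\rho$ on $\|F^\circ-J\|_\infty$. On the event above, for every $F$, every $t\in\mathcal T$ and either sign,

$$\pm(J-F)(t)<2\Delta\ \Rightarrow\ v^\pm(F,t)\le-\lambda,\qquad \pm(J-F)(t)>4\Delta\ \Rightarrow\ v^\pm(F,t)\ge\lambda.\tag{7}$$

Each $q(t,y)$ has sensitivity one, so Algorithm 1 is $\varepsilon$ private. Take $\lambda=\lceil Cd/\varepsilon\rceil$. This lies in the required range by (4), because $\log|\mathcal T|\le C\log n$.

We have $\log|\mathcal F|\le Cd$. Comparing with $F^\circ$ in (7), the probability of selecting a CDF with grid error above $4\Delta$ is at most $|\mathcal F|e^{-\varepsilon\lambda}\le0.01$. Finally, (4) gives $\Delta\le C\rho$, and (6) completes the proof. ∎

### A.4 Proof of the upper bound in Theorem 3

Use the same setup with $p'=2p+1$, so that $\log|\mathcal F|\le Cd^2$. Set
$$K=\lfloor\log_2|\mathcal F|\rfloor+1,\qquad \varepsilon'=\frac{\varepsilon}{\sqrt{8K\log(1/\delta)}},\qquad \lambda=\Big\lceil\frac{Cd\log^{3/2}n}{\varepsilon}\Big\rceil.$$
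By (4), $\lambda$ is again in the required range, and $\Delta\le C\rho\log^{3/2}n$.

Start with all of $\mathcal F$ as candidates, and run at most $K$ rounds. In each round, let $F^*$ be the pointwise lower median of the candidates, which is a continuous CDF. Run the $\varepsilon'$ exponential mechanism on the following options:

- *Stop*, with score $0$: return $F^*$.
- $(t,+)$ for $t\in\mathcal T$, with score $v^+(F^*,t)$: discard the candidates with $F(t)\le F^*(t)$.
- $(t,-)$ for $t\in\mathcal T$, with score $v^-(F^*,t)$: discard the candidates with $F(t)\ge F^*(t)$.

If the candidates or the rounds run out, return the standard normal CDF $\Phi$. By composition, the procedure is $(\varepsilon,\delta)$ private.

Except with probability $K(2|\mathcal T|+1)e^{-\varepsilon'\lambda/2}\le0.01$, every selected score exceeds that round's maximum minus $\lambda$. Assume this and (7).

If $(t,\pm)$ is selected, its score exceeds $-\lambda$, so $\pm(J-F^*)(t)\ge2\Delta$. Then $F^\circ$ survives, while at least half of the candidates are discarded. The procedure must therefore stop within $K$ rounds. When it stops, all scores are below $\lambda$, so $|F^*-J|\le4\Delta$ on $\mathcal T$. Now apply (6). ∎

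## B Proofs of the lower bounds

Throughout this appendix, $\mathcal X=[0,1]$ and $\theta$ is the mean.

### B.1 The examples

We begin with an estimator that is nearly Gaussian under every distribution, including empirical ones.

**Lemma 1.** *For $n\ge24$ there are a randomized estimator $\tilde\theta$, using only the first half of the sample, and numbers $\tau_n\le6$ with $\tau_n^2\to24$, such that for every $Q$ on $[0,1]$,*
$$\sup_t\big|\mathbb P(\sqrt n(\tilde\theta-\theta(Q))\le t)-\Phi(t/\tau_n)\big|\le C_0/n.$$
*The constant $C_0$ is absolute, and $\sqrt n(\tilde\theta-\theta(Q))$ is sub-Gaussian with an absolute constant.*

*Proof.* From six observations and an independent standard normal $Z$, form
$$\zeta=\frac{3X_1+4X_2+5X_3-6X_4}6+Z\sqrt{2-\tfrac{43}{36}(X_5-X_6)^2}.$$
The first term has mean $\theta(Q)$ and variance $\frac{86}{36}\mathrm{Var}(Q)$. Its third cumulant vanishes because $3^3+4^3+5^3=6^3$. The second term is independent of the first and symmetric, with variance $2-\frac{86}{36}\mathrm{Var}(Q)$.

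Thus $\zeta-\theta(Q)$ is uniformly sub-Gaussian and matches the first three moments of $N(0,2)$. Its characteristic function satisfies $|\varphi(u)-e^{-u^2}|\le Cu^4$. It also satisfies $|\varphi(u)|\le e^{-u^2/3}$, because the Gaussian term has conditional variance at least $29/36$.

Let $\tilde\theta$ be the average of $h=\lfloor n/12\rfloor$ independent copies of $\zeta$, and put $\tau_n^2=2n/h$. Telescoping the product gives
$$|\varphi(u/\sqrt h)^h-e^{-u^2}|\le Ch^{-1}u^4e^{-u^2/6}.$$
By Fourier inversion, the distance between the CDFs is at most the integral of this bound divided by $2\pi|u|$. ∎

Fix integers $D\ge1$ and $1\le m\le n/2$, and an amplitude $\rho>0$. Choose distinct points $x_v\in[0,1]$ for $v\in\{0,1\}^D$, and put $A_j=\{x_v:v_j=1\}$. Let $\xi_j$ indicate that at least one of the last $m$ observations lies in $A_j$. Then $\xi$ is independent of $\tilde\theta$, and
$$g_j(Q):=\mathbb E\xi_j=1-(1-Q(A_j))^m.$$

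We construct two roots that satisfy, for every $Q$ on $[0,1]$,

$$\|J_n(\cdot,Q)-\Gamma(\cdot,Q)\|_\infty\le\frac{C_0}n,\qquad \Gamma(t,Q):=F_0(t)-\rho\sum_{j=1}^Dg_j(Q)\kappa_j(t).\tag{8}$$

Here $F_0$ and the $\kappa_j$ do not depend on $Q$. They satisfy $\kappa_j\ge0$, $\sum_j\kappa_j\le1$, and $\kappa_j(t_j)\ge0.999$ at certain points $t_j$.

**Example 1 (an estimator).** Let $w$ be a nonincreasing probability mass function on $\{1,2,\dots\}$ with $\rho\le w(D)$. Draw $W\sim w$ independently of everything else. If $W\le D$ and $\xi_W=1$, set $W'=W+1$ with probability $\rho/w(W)$. In all other cases set $W'=W$. Define
$$\hat\theta_n=\tilde\theta+50W'/\sqrt n,\qquad\hat\sigma_n=1.$$
The rule moves mass $\rho g_j(Q)$ from $j$ to $j+1$. By Lemma 1, (8) holds with $t_j=50j+25$ and
$$F_0(t)=\mathbb E\,\Phi\Big(\frac{t-50W}{\tau_n}\Big),\qquad \kappa_j(t)=\Phi\Big(\frac{t-50j}{\tau_n}\Big)-\Phi\Big(\frac{t-50j-50}{\tau_n}\Big).$$

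**Example 2 (a monotone root).** Suppose $\rho\le1/(4D)$. Let $T_j$ be the symmetric tent of height one on $[(j-1)/D,j/D]$. The map $\Psi_\xi(y)=y-\rho\sum_j\xi_jT_j(y)$ is an increasing homeomorphism of $[0,1]$. Define
$$R_n=\Phi^{-1}\circ\Psi_\xi^{-1}\circ\Phi\big(\sqrt n(\tilde\theta-\theta)/\tau_n\big).$$
Conditioning on $\xi$ and applying Lemma 1 gives (8) with $F_0=\Phi$ and $\kappa_j=T_j\circ\Phi$.

### B.2 Accuracy of the bootstrap

**Lemma 2.** *Suppose (8) holds and $L\ge4C_0/\sqrt n$. For an absolute constant $c_0>0$, the following hold at every $Q$ on $[0,1]$.*

1. *If $\rho\sqrt m\le c_0L$, then (A) holds.*
2. *If $\rho m\le c_0L$ and $m\ge\log(2D)$, then (A), (S) and (2) hold.*

*Proof.* Let $g(a)=1-(1-a)^m$ and $\hat a\sim\mathrm{Bin}(b,a)/b$. The map $y\mapsto g(y^2)$ is $2\sqrt m$-Lipschitz on $[0,1]$, because $my^2(1-y^2)^{m-1}\le1$.

The binary relative entropy between $a'$ and $a$ is at least $(\sqrt{a'}-\sqrt a)^2$. Chernoff's bound therefore gives $\mathbb P(|\sqrt{\hat a}-\sqrt a|\ge u)\le2e^{-bu^2}$. Applying Jensen's inequality for fixed $t$, and a union bound over $j$ for the supremum, we obtain
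$$\mathbb E\big(\Gamma(t,\hat Q_b)-\Gamma(t,Q)\big)^2\le\frac{8\rho^2m}b,\qquad \mathbb E\|\Gamma(\cdot,\hat Q_b)-\Gamma(\cdot,Q)\|_\infty^2\le\frac{C\rho^2m\log(2D)}b,$$
with $C$ absolute. Replacing $\Gamma$ by $J_n$ changes each difference by at most $2C_0/n\le L/(2\sqrt n)$. Chebyshev's inequality now proves part 1, and hence (A) in part 2. The second-moment bound in (2) follows from the bound on the supremum.

For (S), take $H_X=\Gamma(\cdot,\hat Q_n)$. Its sensitivity is at most $\rho m/n$, since $g$ is $m$-Lipschitz. Its accuracy again follows from Chebyshev's inequality.

It remains to bound the bias. The function $g$ is concave, and $a|g''(a)|\le m$, because $(m-1)a(1-a)^{m-2}$ is a binomial probability when $m\ge2$. Thus $g(a)+ma\log a$ is convex. For $a>0$, Jensen's inequality and $\log x\le x-1$ give
$$0\le g(a)-\mathbb Eg(\hat a)\le m\,\mathbb E[\hat a\log(\hat a/a)]\le m\,\mathrm{Var}(\hat a)/a\le m/b.$$
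For $a=0$ there is no bias. The bias in (2) is therefore at most $\rho m/b+2C_0/n\le L/b+L/\sqrt n$. ∎

### B.3 The cost of privacy

**Lemma 3.** *Suppose (8) holds, $\rho\ge1000C_0/n$ and $m\ge100$. Let $P_*$ give no mass to the points $x_v$. Say that $\hat J$ succeeds at $P$ if $\|\hat J-J_n(\cdot,P)\|_\infty\le\rho/200$.*

1. *Let $\hat J$ be $\varepsilon$ private and let $m\ge4n\varepsilon/D$. Its success probability at $P_v=(1-1/m)P_*+\delta_{x_v}/m$, averaged over $v$, is at most $e^{-D/6}$.*
2. *Let $\hat J$ be $(\varepsilon,\delta)$ private with $\delta\le1/n$, and let $m\ge48n\varepsilon/\sqrt D$. Its success probability is below $0.95$ at $(1-1/m)P_*+Q/m$ for some $Q$ supported on the points $x_v$.*

*Proof.* Put $\hat g_j=(F_0(t_j)-\hat J(t_j))/\rho$. On success, (8) gives $|\hat g_j-g_j(P)|\le0.01$ for all $j$.

In both parts, let $N'\sim\mathrm{Bin}(n,1/m)$ count the observations drawn from the second mixture component. Let $\mathcal C$ record their positions and the values of all the other observations. The law of $\mathcal C$ does not depend on the second component.

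*Part 1.* We have $g_j(P_v)=0$ if $v_j=0$, and $g_j(P_v)\ge1-1/e$ otherwise. Thresholding $\hat g$ therefore gives an estimate $\hat v$ that equals $v$ on success. By group privacy,
$$\mathbb P_v(\hat v=v\mid\mathcal C)\le e^{\varepsilon N'}\mathbb P_{\mathbf 0}(\hat v=v\mid\mathcal C).$$
Averaging over $v$ and $\mathcal C$ bounds the success probability by
$$2^{-D}\mathbb Ee^{\varepsilon N'}\le2^{-D}e^{2n\varepsilon/m}\le e^{-D/6}.$$

*Part 2.* Suppose the success probability is always at least $0.95$. Draw $\mu$ uniformly from $[0,1]^D$. Let $Q$ be the law of $x_V$, where $V$ has independent $\mathrm{Bernoulli}(\mu_j)$ coordinates.

Then $g_j=1-(1-\mu_j/m)^m$ has derivative at least $1/e$ in $\mu_j$. Clipping $\hat g_j$ to the range of this function and inverting gives $\hat\mu\in[0,1]^D$ with
$$\mathbb E|\hat\mu_j-\mu_j|\le0.01e+0.05<1/12.$$

Let $V_1,\dots,V_{N'}$ be the sampled vectors. Given $\mathcal C$, differentiating the Bernoulli likelihood shows that
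$$\mathbb E\Big[\hat\mu_j\sum_i(V_{ij}-\mu_j)\,\Big|\,\mu,\mathcal C\Big]=\mu_j(1-\mu_j)\,\partial_{\mu_j}\mathbb E[\hat\mu_j\mid\mu,\mathcal C].$$
Integrating by parts in $\mu_j$, the expectation of this quantity is
$$\mathbb E[(2\mu_j-1)\hat\mu_j]\ge\tfrac16-\mathbb E|\hat\mu_j-\mu_j|\ge\tfrac1{12}.$$
So the variables $Z_i=\langle\hat\mu,V_i-\mu\rangle$ satisfy $\mathbb E\sum_iZ_i\ge D/12$.

Now condition on $(\mu,\mathcal C)$. Define $Z_i'$ in the same way as $Z_i$, but compute $\hat\mu$ with $V_i$ replaced by an independent copy. Then $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le\sqrt D/2$, and both $Z_i$ and $Z_i'$ lie in $[-D,D]$. Integrating the privacy inequality over the tails of the positive and negative parts gives
$$\mathbb EZ_i\le(e^\varepsilon-e^{-\varepsilon})\sqrt D/4+2\delta D\le\varepsilon\sqrt D+2\delta D.$$
Hence $D/12\le(n/m)(\varepsilon\sqrt D+2\delta D)\le D/48+D/50$, a contradiction. ∎

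### B.4 Proofs of Theorem 2 and the lower bound in Theorem 3

Use Example 1 with $w(j)\propto j^{-(p+1)}$. For $B\ge B_0$, Assumption 1 holds by the path given in Section 1.1. Assumption 2 follows from Lemma 1 and $1\le W'\le W+1$.

Let $P_*$ be uniform on $[0,1]$. Any mixture giving $P_*$ weight at least $1/2$ has variance at least $1/24$, so it lies in $\mathcal P$.

*The case $r\ge L/\sqrt n$.* By (4), this includes all of case (A). Set
$$D=\lceil r^{-1/(p+1)}\rceil,\qquad m=\lceil48n\varepsilon/d\rceil,\qquad\rho=c_1r,$$
where $c_1=c_1(p)$ is small enough that $\rho\le w(D)$ and $49c_1\le c_0$.

By (4), $\max(100,\log(2D))\le m\le n/2$ for large $n$. Also by (4), $\rho m\le49c_1L$ in case (S), and $\rho\sqrt m\le7c_1L$ in case (A). Lemma 2 gives the stated accuracy properties.

We have $\rho\ge c_1B_0/n\ge1000C_0/n$ when $B_0$ is large. Moreover, $D\ge d$ for pure privacy and $\sqrt D\ge d$ for approximate privacy. Lemma 3 applies, and $e^{-D/6}<0.95$. So no private mechanism has error $c_1r/200$. This proves the claim, since $r$ is at least half of the claimed rate.

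*The case $r<L/\sqrt n$.* It suffices to prove a non-private lower bound $cL/\sqrt n$. Take $D=m=1$ and $\rho=\min(c_0L,w(1))\ge cL$. Part 2 of Lemma 2 applies.

Consider $(1-a)P_*+a\delta_{x_1}$ for $a=1/4$ and for $a=1/4+1/(10\sqrt n)$. By Pinsker's inequality, their $n$-fold products are within $1/2$ in total variation. By (8), their sampling CDFs differ at $t_1$ by at least
$$\frac{0.999\rho}{10\sqrt n}-\frac{2C_0}n\ge\frac\rho{20\sqrt n}$$
when $B_0$ and $n$ are large. An estimate with error $\rho/(50\sqrt n)$ would distinguish the two distributions with probability $0.95$, which is impossible. ∎

### B.5 Proof of Theorem 4

For (a), use Example 2. For (b), use Example 1 with $w(j)\propto1/(j\log^2(j+1))$. For all $n$ with $\nu=2^l\le n<2^{l+1}$, take
$$D_l=\big\lceil\omega_\nu\sqrt{\nu\varepsilon/L_\nu}\big\rceil,\qquad m_l=\lceil8\nu\varepsilon/D_l\rceil,\qquad\rho_l=c_2\omega_\nu^2/D_l,$$
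where $c_2$ is a small absolute constant. Use disjoint sets of points $x_{l,v}$ for different $l$.

For large $l$ we have
$$\nu^{1/3}\le D_l\le\nu,\qquad \nu^{1/5}\le m_l\le n/2,\qquad \rho_lm_l\le c_0L_n,\qquad \rho_l\asymp\omega_n\sqrt{L_n/(n\varepsilon)}\gg1/n.$$
The amplitude condition also holds: $\rho_l\le1/(4D_l)$ in (a), and $\rho_l\le w(D_l)$ in (b). Lemma 2 therefore gives (A), (S) and (2).

By (8), $\|J_n-F_0\|_\infty\to0$. The limit law is $N(0,1)$ in (a). In (b) it is the law of $\sqrt{24}Z+50W$, where $Z$ is an independent standard normal.

Choose $l_0$ large enough that these bounds hold for $l\ge l_0$ and $\sum_{l\ge l_0}1/m_l\le1/2$. Draw independent uniform vectors $v_l\in\{0,1\}^{D_l}$, and put
$$P=\Big(1-\sum_{l\ge l_0}\frac1{m_l}\Big)\mathrm{Unif}[0,1]+\sum_{l\ge l_0}\frac1{m_l}\delta_{x_{l,v_l}}.$$
Given all the vectors except $v_l$, this distribution has the form in part 1 of Lemma 3, and $m_l\ge4n\varepsilon/D_l$. Hence
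$$\mathbb E_{(v_l)}\sum_{l\ge l_0}\ \sum_{2^l\le n<2^{l+1}}\mathbb P\big(\|\hat J_n-J_n(\cdot,P)\|_\infty\le\rho_l/200\big)\le\sum_{l\ge l_0}2^le^{-D_l/6}<\infty.$$
For almost every choice of $(v_l)$, the double sum is finite, so its terms tend to zero. Any such choice gives the required $P$. ∎
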